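# The Price of the Blessing: Minimax Super Policy Learning under Confounding with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a human and an AI system share a sequence of decisions, the action proposed by one can tell the other about things that were never recorded. Wang, Shi and Qi call a policy that uses such proposals a *super policy*. Their regret guarantees cover contextual bandits and sequential problems with memoryless confounding. We remove the memoryless restriction and determine the minimax regret up to logarithms. A backward recursion over weighted cohorts of logged episodes attains regret $\widetilde O(\kappa T\sqrt{CV/n})$ from $n$ episodes of length $T$. Here $\kappa$ bounds the bridge functions, $C$ measures coverage of the comparator alone, and $V$ is the complexity of a single period. The comparator may have arbitrarily long memory, and no separate reward proxy is required. With high probability the learned policy is no worse than the behavior agent. A lower bound matches the rate in all five parameters. In finite models, if the comparator overrides the agent only $m$ times on average, the factor $T$ improves to $\sqrt{(m+1)T}$, which is also optimal.

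## 1 Introduction

Many sequential decisions are made jointly by people and algorithms, and each party may know something the other does not. Such private information confounds offline data, but it also makes a proposed action informative. Wang, Shi and Qi (2022), henceforth WSQ, showed that the best policy using these proposals does at least as well as both the behavior agent and the best conventional policy.

WSQ also studied how to learn this policy. For contextual bandits, their Theorem 5.1 gives regret of order $p_{\max}\sqrt{V/n}$, where $p_{\max}$ is the largest inverse propensity and $V$ is a VC dimension. Their sequential identification result, Theorem 3.1, uses a baseline observation as the action proxy in every period. Their sequential regret analysis further assumes memoryless confounding. They leave open the design of efficient algorithms without that assumption or without reward proxies.

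### 1.1 Motivating Examples

**Hidden states with memory.** A patient's frailty persists, responds to treatment, and influences what the physician recommends. Old recommendations therefore remain informative. Yet once a policy has overridden the physician, its history resembles no logged episode, because every logged recommendation was carried out.

**Occasional intervention.** A monitoring system may accept hundreds of human decisions and override only a few. Its accuracy should depend on how rarely it intervenes, and not only on the length of the episode.

### 1.2 Contribution: Sharp Regret for Sequential Super Policies

We scale the total reward to $[0,1]$. Our contributions are fourfold.

First, we identify the optimal super policy by a backward recursion that allows confounding with memory (Theorem 3.1). The recent past can serve as the action proxy and the current observation as the reward proxy, even though the policy uses both.

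Second, the sample recursion has regret $\widetilde O(\kappa T\sqrt{CV/n})$ and is no worse than the behavior agent with high probability (Theorem 5.1). For fixed finite alphabets, its running time is linear in $T$ and polynomial in $n$, which answers both questions of WSQ in that case. For bandits with linear classes, the factor $p_{\max}$ becomes $\sqrt{p_{\max}}$.

Third, in finite models a second procedure replaces $T$ by $\sqrt{(m+1)T}$ against comparators that intervene $m$ times, without knowing $m$ (Theorem 5.2).

Fourth, one family of examples shows that both rates are optimal up to logarithms (Theorem 5.3).

### 1.3 Related Work

Stensrud et al. (2024) introduced superoptimal regimes for a single decision. Laurendeau et al. (2026) focus on initiation regimes, a sequential subclass that stops consulting the human after the first deviation.

Our identification builds on proximal causal inference (Miao et al., 2018) and its use in partially observed processes (Tennenholtz et al., 2020; Shi et al., 2022). Chen et al. (2023) study pessimistic learning in confounded bandits. The closest sequential results are the following.

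- Lu et al. (2023) obtain root-$n$ regret under partial coverage. For full-history policies, their action proxy is the baseline observation, and their bound includes the complexity of the entire policy class.
- Hong et al. (2024) obtain a bound polynomial in the horizon, by conservative optimization over confidence regions for a model-based representation.
- Kuang et al. (2025) analyze tabular policy evaluation. Their bound for fully history-dependent targets is exponential in the horizon.
- Zhang and Jiang (2025) study the evaluation of history-dependent policies without confounding.

These four papers concern conventional policies. We know of no earlier matching upper and lower regret bounds for sequential proximal policy learning, even for conventional policies.

Several of our ingredients are borrowed. Our weights are action bridge functions (Kallus et al., 2021), and penalizing their imbalance is related to minimax value intervals (Jiang and Huang, 2020) and dynamic balancing (Viviano and Bradic, 2021). Representing a belief by a law of observables comes from predictive states (Littman et al., 2001), and planning on a grid follows Lovejoy (1991). We use pessimism (Jin et al., 2021; Uehara and Sun, 2022) and the safety devices of Thomas et al. (2015) and Petrik et al. (2016).

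## 2 Super Policy Learning with Memory

### 2.1 Sequential Decision Making

The action space $\mathcal A$ has $K$ elements, and all other spaces are standard Borel. Period $t$ begins with a hidden state $U_t$ and an observed variable $X_t$. The latter contains the behavior agent's recommendation $A_t$ and possibly other covariates. Then:

1. An observation and a reward proxy $(O_t,W_t)$ are drawn from a kernel $\mathcal E_t(\cdot\mid U_t)$.
2. An action $B_t$ is executed.
3. $(R_t,U_{t+1},X_{t+1})$ is drawn from a kernel $\mathcal P_t(\cdot\mid U_t,O_t,W_t,B_t)$.

Each kernel is the conditional law given everything earlier. We allow $W_t=O_t$. Rewards are nonnegative, and their sum up to period $T$ is at most one from any state and under any actions.

A formal period $0$, with one state, one action and no reward, generates $(U_1,X_1)$. We take $W_{T+1}$ to be constant. Dynamics that depend on the whole past, as in WSQ, are accommodated by letting $U_t$ carry that past and appending its observed part to the observation and the proxies.

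Write $Y_t=(O_t,X_{t+1})$. A super policy chooses $B_t$ as a function of $(Y_0,\dots,Y_{t-1},O_t)$. Let $\Omega$ be the class of these policies and $\mathcal V(\nu)=\mathbb E^\nu\sum_tR_t$. The behavior policy $\pi^b$ is the member with $B_t=A_t$. The data are $n$ independent episodes under $\pi^b$, with $U_t$ unrecorded. An expectation without a superscript refers to this logged process.

To allow function approximation, let $\mathcal F_t$ be a class of *rules* $(d,\phi)$. The map $d:\mathcal O\to\mathcal A$ selects an action, and $\phi:\mathcal Y\to[k]$ selects what to remember. We assume that every constant $d$ occurs in some rule.

A policy in $\Omega_{\mathcal F}$ assigns a rule $(d_h,\phi_h)\in\mathcal F_t$ to each *node* $h\in[k]^t$. It runs as
$$H_0=\varnothing,\qquad B_t=d_{H_t}(O_t),\qquad H_{t+1}=(H_t,\phi_{H_t}(Y_t)).$$
We write $hj$ for the child $(h,j)$. Rules at different nodes are unrelated, so the class can be doubly exponential in $T$. If $\mathcal Y$ is finite, an injective $\phi$ and unrestricted $d$ give $\Omega_{\mathcal F}=\Omega$.

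### 2.2 An Illustrative Example

Let states and actions be binary and $X_t=A_t$. Let $O_t=W_t$ equal $U_t$ with probability $3/4$. The recommendation depends only on $U_t$, and the transition only on $(U_t,B_t)$. All initial, recommendation and transition probabilities lie in $[1/4,3/4]$. Under either action, the probability that $U_{t+1}=1$ differs by at least $1/4$ between the two values of $U_t$.

The confounder has memory and there is no separate reward proxy, so the sequential regret analysis of WSQ does not apply. Suppose that one extra independent reading of $U_1$ is logged. Corollary 5.1 below then gives regret $O(T\sqrt{\log(nT/\delta)/n})$ against all of $\Omega$, in polynomial time.

## 3 Causal Identification by Weighted Cohorts

### 3.1 Proxies and Coverage

Put $\xi_t=(O_t,W_t,R_t,X_{t+1},W_{t+1})$.

**Assumption 1 (Action proxy).** A variable $Z_t$ is logged. In the logged process it is independent of $(\xi_t,\dots,\xi_T)$ given $(U_t,A_t)$.

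Any function of the record made before $(O_t,W_t)$ is drawn qualifies.

For a policy and a node $h$ of depth $t$, let $v_{h,b}(u)$ be the expectation of $\mathbb I\{d_h(O_t)=b\}\sum_{s\ge t}R_s$ when the policy starts at $h$ with $U_t=u$.

**Assumption 2 (Bridge functions).** There are known classes $\mathcal Q_t=-\mathcal Q_t$, containing zero and bounded by $\kappa\ge1$, with the following property. For every $\nu\in\Omega_{\mathcal F}$, node $h$ of depth $t$ and action $b$, some $q_{h,b}\in\mathcal Q_t$ satisfies
$$\mathbb E[q_{h,b}(W_t)\mid U_t=u]=v_{h,b}(u)\quad\text{for all }u.$$

We take $q_{h,b}=0$ for $b\notin d_h(\mathcal O)$, and set $q_h=\sum_bq_{h,b}$ and $\mathcal Q_{T+1}=\{0\}$. For finite spaces, suppose the matrix $E_t$ of $W_t$ given $U_t$ satisfies $\|xE_t\|_1\ge\|x\|_1/\kappa$ for all $x$. By duality, Assumption 2 then holds with the sup-norm ball of radius $\kappa$.

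For a bounded, possibly negative, *weight* $g$, define
$$\mathbb E^g_{t,b}[\psi]=\mathbb E[g(Z_t)\mathbb I(A_t=b)\psi(\xi_t)],\qquad \beta^g_{t,b}(\cdot)=\mathbb E[g(Z_t)\mathbb I(A_t=b,\,U_t\in\cdot)],$$
and $\|g\|_{t,b}^2=\mathbb E[g(Z_t)^2\mathbb I(A_t=b)]$. Let $\mathsf T_{t,b}\psi(u)$ be the mean of $\psi(\xi_t)$ when $b$ is executed in state $u$. Assumption 1 gives
$$\mathbb E^g_{t,b}[\psi]=\int\mathsf T_{t,b}\psi\,d\beta^g_{t,b}.\tag{1}$$

Let $\beta_h$ be the law of $U_t$ given $H_t=h$ under $\nu$. By (1), a weight with $\beta^g_{t,b}=\beta_h$ makes the logged episodes reproduce the effect of action $b$ at node $h$. Those episodes need not share the history $h$. This is why $Z_t$ may contain variables that the policy also uses.

We call $\nu$ *covered* if such a matching weight $g_{h,b}$ exists for every node reached with positive probability and every $b\in d_h(\mathcal O)$. For any choice of matching weights, put
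$$w_h=\sum_{b\in d_h(\mathcal O)}\|g_{h,b}\|_{t,b},\qquad \sqrt{C_\nu}=\frac1T\sum_{t=1}^T\mathbb E^\nu w_{H_t},\qquad \sqrt{\bar C_\nu}=\max_hw_h .$$
Cauchy–Schwarz gives $\|g_{h,b}\|_{t,b}\ge1$, so $1\le C_\nu\le\bar C_\nu$. When $Z_t=U_t$, the matching weight is an ordinary density ratio.

Approximate matching is also allowed. Let $\Psi_{t,b}$ consist of the functions
$$q(W_t),\qquad \mathbb I\{d(O_t)=b\}R_t,\qquad \mathbb I\{d(O_t)=b\}\,q'_{\phi(Y_t)}(W_{t+1}),$$
where $q\in\mathcal Q_t$, $(d,\phi)\in\mathcal F_t$ and $q'_1,\dots,q'_k\in\mathcal Q_{t+1}$. The mismatch of $g$ is
$$\Delta_{h,b}(g)=\sup_{\psi\in\Psi_{t,b}}\Big|\int\mathsf T_{t,b}\psi\,d(\beta_h-\beta^g_{t,b})\Big|\le\kappa\|\beta_h-\beta^g_{t,b}\|_1.\tag{2}$$

### 3.2 Identification via a Backward Recursion

A *cohort* is a tuple of weights $\mathbf g=(g_b)_{b\in\mathcal B}$, indexed by a nonempty set of actions $\mathcal B=\mathcal B(\mathbf g)$. Given a cohort and a rule with $d(\mathcal O)\subseteq\mathcal B$, define
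$$\begin{aligned}
r&=\sum_{b\in\mathcal B}\mathbb E^{g_b}_{t,b}[\mathbb I\{d(O_t)=b\}R_t],\qquad \mu_b(q)=\mathbb E^{g_b}_{t,b}[q(W_t)],\\
x_j(q')&=\sum_{b\in\mathcal B}\mathbb E^{g_b}_{t,b}[\mathbb I\{d(O_t)=b,\ \phi(Y_t)=j\}\,q'(W_{t+1})].
\end{aligned}\tag{3}$$
These are the cohort's reward, its current proxy laws, and the proxy mass it sends to child $j$. All depend only on the law of the observed data.

Write $\|x\|_{\mathcal Q}=\sup_{q\in\mathcal Q}|x(q)|$. Given penalties $\Gamma_t\ge0$, set $J_{T+1}=0$ and
$$\begin{aligned}
Q_t(\mathbf g)&=\sup_{(d,\phi)\in\mathcal F_t:\ d(\mathcal O)\subseteq\mathcal B(\mathbf g)}\Big\{r-\Gamma_t(\mathbf g)+\sum_{j=1}^kJ_{t+1}(x_j)\Big\},\\
J_t(x)&=\sup_{\mathbf g,\ \lambda\in[0,1]}\Big\{\lambda Q_t(\mathbf g)-\sum_{b\in\mathcal B(\mathbf g)}\|x-\lambda\mu_b\|_{\mathcal Q_t}\Big\}.
\end{aligned}\tag{4}$$
The second line replaces the incoming mass by a fresh cohort and pays for their imbalance. In period $0$ the only cohort is the constant weight one, and we write $Q_0$ for its value.

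A *plan* makes all these choices at every node: a cohort $\mathbf g_h$, a rule $(d_h,\phi_h)$ and a number $\lambda_h$. Its rules form a policy in $\Omega_{\mathcal F}$. Its *score* is $L_\varnothing$, where
$$L_h=r_h-\Gamma_t(\mathbf g_h)+\sum_{j=1}^k\Big\{\lambda_{hj}L_{hj}-\sum_{b\in\mathcal B(\mathbf g_{hj})}\|x_{h,j}-\lambda_{hj}\mu_{hj,b}\|_{\mathcal Q_{t+1}}\Big\},\tag{5}$$
and the sum over $j$ is absent at $t=T$. Subtrees are chosen independently and $\lambda_h\ge0$, so $Q_0$ is the supremum of the scores.

**Theorem 3.1 (Identification).** Suppose Assumptions 1 and 2 hold. Take $\Gamma_t=0$ and allow all bounded weights.

(i) The score of any plan is at most the value of its policy.

(ii) Suppose $\nu\in\Omega_{\mathcal F}$ satisfies $\inf_g\Delta_{h,b}(g)=0$ at every reached node $h$ and every $b\in d_h(\mathcal O)$. Then $\mathcal V(\nu)$ is the supremum of the scores of plans with policy $\nu$. If this holds for one optimal policy in $\Omega_{\mathcal F}$, then $Q_0=\max_{\nu\in\Omega_{\mathcal F}}\mathcal V(\nu)$.

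(iii) The condition in (ii) holds for every policy if, for all $t$ and $b$, $\Pr(A_t=b\mid U_t)>0$ almost surely and $Z_t$ is boundedly complete for $U_t$ given $A_t=b$.

Bounded completeness means that a bounded $f$ with $\mathbb E[f(U_t)\mid Z_t,A_t=b]=0$ vanishes almost surely given $A_t=b$. Part (i) needs neither positivity nor completeness. All proofs are in the Supplementary Material.

## 4 Estimation and Algorithms

### 4.1 Pessimistic Cohort Iteration

Let $\mathcal G_t$ be a class of functions of $Z_t$ with values in $[-1,1]$. A weight is *admissible* if $g=s\bar g$ for some $s\ge0$ and $\bar g\in\mathcal G_t$. Let $|g|$ be the infimum of such $s$.

Let $V\ge1$ bound the VC-subgraph dimensions of $\mathcal Q_t$ and $\mathcal G_t$. Let it also bound, for each $t$, $b$ and $j$, the VC dimensions of the sets $\{d=b\}$ and of the sets $\{\phi=j\}$ over $\mathcal F_t$. We adopt the usual measurability conventions. For $n\ge16$ and $\delta\in(0,1)$, put
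$$\epsilon^2=\frac{kV\log n+\log(KT/\delta)}n,\qquad \gamma_{t,b}(g)=c_0\kappa\big(\epsilon\|g\|_{n,t,b}+\epsilon^2|g|\big).\tag{6}$$
Here $\|\cdot\|_{n,t,b}$ is the sample version of $\|\cdot\|_{t,b}$, and $c_0$ is a sufficiently large universal constant.

**Algorithm 1.**

1. Replace the expectations in (3) by sample averages, and set $\Gamma_t(\mathbf g)=(K+2)\sum_b\gamma_{t,b}(g_b)$.
2. Run (4) from $t=T$ to $t=0$, using the admissible weights or a fixed subset of them.
3. Select a plan whose score $\widehat L$ is within $\epsilon$ of $Q_0$.
4. Let $\bar R$ be the average logged return. Output the plan's policy as $\hat\nu$ if $\widehat L\ge\bar R+\epsilon$. Otherwise output $\hat\nu=\pi^b$.

By the *tabular case* we mean that $K\le N$ and that $O_t,W_t,X_t,Z_t$ each take at most $N$ values. In that case we take $\mathcal Q_t$ and $\mathcal G_t$ to be the full sup-norm balls, $\phi$ injective and $d$ unrestricted. Then $\Omega_{\mathcal F}=\Omega$ and $kV\le N^3$.

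### 4.2 Learning with Occasional Interventions

Algorithm 1 changes cohorts in every period. While a policy accepts the recommendations, however, the logged episodes already do what it does, so no change is needed. Our second procedure exploits this.

Consider the tabular case, with $U_t$ and $R_t$ also taking at most $N$ values. For $0\le s<t\le T+1$, let $P_{s,t}$ be the logged law of $(Z_s,A_s,\xi_s,\dots,\xi_{t-1})$. By Assumption 1, it is determined by at most $4(t-s)$ probability tables: the law of $(Z_s,A_s,U_s)$ and the kernels used in that window. Put
$$\mathrm{Hel}^2(P,P')=\sum\big(\sqrt P-\sqrt{P'}\big)^2,\qquad \bar\epsilon^2=\frac{c_1N^7\log(nNT/\delta)}n,$$
with $c_1$ a sufficiently large universal constant.

**Algorithm 2.**

1. For each window, compute the maximum likelihood estimate $\widehat P_{s,t}$ over tables whose entries are multiples of $1/n'$, where $n'=8nN^3(T+1)$.
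2. Consider the models on these observed alphabets, with at most $N$ hidden states, that satisfy Assumptions 1 and 2. Let $\mathfrak M$ contain those with $\mathrm{Hel}(P'_{s,t},\widehat P_{s,t})\le\bar\epsilon\sqrt{t-s}$ in every window.
3. Output a policy $\tilde\nu\in\Omega$ that maximizes $\inf_{\mathcal M'\in\mathfrak M}\{\mathcal V_{\mathcal M'}(\nu)-\mathcal V_{\mathcal M'}(\pi^b)\}$.

## 5 Regret Guarantees and Their Optimality

The symbol $\lesssim$ hides a universal constant unless stated otherwise.

**Theorem 5.1.** Under Assumptions 1 and 2, the following hold with probability at least $1-\delta$. First, $\mathcal V(\hat\nu)\ge\mathcal V(\pi^b)$. Second, simultaneously for all $\nu\in\Omega_{\mathcal F}$,
$$\mathcal V(\nu)-\mathcal V(\hat\nu)\lesssim K\kappa\epsilon+K\sum_{t=1}^T\mathbb E^\nu\sum_{b\in d_{H_t}(\mathcal O)}\inf_g\Big\{\Delta_{H_t,b}(g)+\kappa\epsilon\|g\|_{t,b}+\kappa\epsilon^2|g|\Big\},\tag{7}$$
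where $g$ ranges over the weights used by Algorithm 1. In particular, if $\nu$ is covered by such weights with $\sum_b|g_{h,b}|\le G$, then
$$\mathcal V(\nu)-\mathcal V(\hat\nu)\lesssim K\kappa T\big(\sqrt{C_\nu}\,\epsilon+G\epsilon^2\big).$$

Only the complexity of one period enters $\epsilon$. Coverage matters only for the comparator, and only for the actions it uses. The first statement extends to the learned policy the guarantee against the behavior agent that Theorem 2.1 of WSQ gives for the ideal one.

**Corollary 5.1 (Finite action proxies).** Suppose in addition that $\mathcal Z$ is finite and $\mathcal G_t$ is the full unit ball. Use the weights whose values are multiples of $1/n$ in $[-n,n]$. With probability at least $1-\delta$, every covered $\nu\in\Omega_{\mathcal F}$ satisfies
$$\mathcal V(\nu)-\mathcal V(\hat\nu)\lesssim K\kappa T\sqrt{\frac{C_\nu\{kV\log n+\log(KT/\delta)\}}n}.\tag{8}$$
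In the tabular case, Algorithm 1 takes $T\,n^{O(K|\mathcal Z|)}\mathrm{poly}(N)$ arithmetic operations.

To compare with Theorem 5.1 of WSQ, take $T=1$ and $O_1$ constant. In their notation, put $U_1=(S,U)$, $X_1=(S,Z,A)$, $W_1=(S,W)$ and $Z_1=(S,Z)$. Write $\Pi_bq=\mathbb E[q(S,W)\mid S,Z,A=b]$.

**Corollary 5.2 (Contextual bandits).** Suppose Assumptions 1 and 2 hold and $\Pr(A=b\mid S,U)\ge1/p_{\max}$. Let $\mathcal L$ and $\mathcal L'$ be linear spaces of bounded functions, of dimension at most $V_0$, with $\mathcal Q_1\subseteq\mathcal L$ and $\Pi_b\mathcal L\subseteq\mathcal L'$. Let $\mathcal G_1$ be the sup-norm unit ball of $\mathcal L'$. Suppose that for some $\tau\ge1$ and $\Lambda$, and for all $q\in\mathcal L$ and $b$,
$$\mathbb E[q^2\mathbb I(A=b)]^{1/2}\le\tau\|\Pi_bq\|_{1,b},\qquad \|\Pi_bq\|_\infty\le\Lambda\|\Pi_bq\|_{1,b}.$$
Let $\mathcal F_0$ consist of the maps $\phi(s,z,a)=\arg\max_bf_{a,b}(s,z)$ with $f_{a,b}\in\mathcal L'$, breaking ties in a fixed order. Use all admissible weights. If $\Lambda\epsilon\le1$, then with probability at least $1-\delta$,
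$$\max_{\nu\in\Omega}\mathcal V(\nu)-\mathcal V(\hat\nu)\lesssim\kappa\tau\sqrt{\frac{p_{\max}\{V_0\log n+\log(1/\delta)\}}n},$$
with a constant depending only on $K$.

Here $\tau$ is the usual measure of ill-posedness. For fixed $\kappa$ and $\tau$, the factor $p_{\max}$ of WSQ is replaced by $\sqrt{p_{\max}\log n}$.

We next count interventions. In the tabular case $H_t$ determines $A_t$, and we define
$$m_\nu=\mathbb E^\nu\,\#\{1\le t\le T:\ d_{H_t}\not\equiv A_t\}.$$
This counts the periods in which $\nu$ has not committed to the recommendation before seeing $O_t$. When the reward proxy is separate and all decision covariates are placed in $X_t$, it is exactly the expected number of overrides.

**Theorem 5.2.** In the setting of Section 4.2, suppose Assumptions 1 and 2 hold. With probability at least $1-\delta$, we have $\mathcal V(\tilde\nu)\ge\mathcal V(\pi^b)$, and every covered $\nu\in\Omega$ satisfies
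$$\mathcal V(\nu)-\mathcal V(\tilde\nu)\lesssim K\kappa\sqrt{\frac{(m_\nu+1)\,T\,\bar C_\nu\,N^7\log(nNT/\delta)}n}.$$

**Theorem 5.3 (Lower bound).** Fix integers $T\ge2$ and $D,n\ge1$, and numbers $m\in[2,T]$, $\kappa\ge2$ and $C\ge44$. There is a finite family of tabular models, with two actions, three hidden states and $N\le D+3$, such that:

(a) Assumptions 1 and 2 hold, and every policy is covered with $\bar C_\nu\le C$.

(b) Each model has an optimal super policy $\nu^*$ with $m_{\nu^*}\le m$. These policies lie in a common class $\Omega_{\mathcal F}$ with $k=2$ and $V\le D+3$.

(c) For every procedure that maps $n$ logged episodes to a super policy $\check\nu$, some model in the family has
$$\mathbb E[\mathcal V(\nu^*)-\mathcal V(\check\nu)]\ge\frac1{2000}\min\Big\{\frac mT,\ \kappa\sqrt{\frac{mTCD}n}\Big\}.$$

Taking $m=T$ and comparing with (8), the minimax regret for finite action proxies and $K=k=2$ is
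$$\min\big\{1,\ \kappa T\sqrt{CV/n}\big\}$$
up to logarithms. Taking $D=1$ shows that Theorem 5.2 is optimal up to logarithms in $\kappa,m,T,C$ and $n$, for fixed alphabets, once $n\ge\kappa^2CT^3/m$.

In the hard models, the hidden variable is redrawn in each period. Confounding with memory therefore costs no more than memoryless confounding in the minimax sense. Hiding the state does have a cost. For fully observed tabular processes with rewards in $[0,1/T]$, the optimal horizon factor is $\sqrt T$ (Li et al., 2024). Our factor $T$ persists under that reward scaling, since the terminal reward in our examples can be paid in equal installments over $T$ further periods.

## 6 Conclusion

Super policies can be learned at the minimax rate without memoryless confounding, and the horizon factor improves when the comparator seldom intervenes.

Several limitations remain. The bridge functions must be bounded and lie in known classes. If the proxies have to carry the entire history, $V$ and $C_\nu$ may themselves grow with $T$. Our running time for Algorithm 1 is polynomial only when $K|\mathcal Z|$ is bounded. We claim no computational efficiency for Algorithm 2, and have not optimized its dependence on $N$. We report no numerical experiments.

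## Supplementary Material

### S1 A Deterministic Lemma

**Lemma S1.** Compute (3) with population or sample averages, denoted $\widetilde{\mathbb E}^g_{t,b}$. Suppose that numbers $\gamma_{t,b}(g)\ge0$ satisfy
$$|\widetilde{\mathbb E}^g_{t,b}\psi-\mathbb E^g_{t,b}\psi|\le\gamma_{t,b}(g)\tag{S1}$$
for all $t$, $b$, $\psi\in\Psi_{t,b}$ and all weights in use. Let $\Gamma_t(\mathbf g)=(K+2)\sum_b\gamma_{t,b}(g_b)$.

(a) Every plan has score at most the value of its policy.

(b) Fix $\nu\in\Omega_{\mathcal F}$ and cohorts $\mathbf g_h=(g_{h,b})$ with $\mathcal B(\mathbf g_h)=d_h(\mathcal O)$. At reached nodes put
$$e_h=\sum_b\{\Delta_{h,b}(g_{h,b})+\gamma_{t,b}(g_{h,b})\}.$$
Then some plan with policy $\nu$ has score at least $\mathcal V(\nu)-(2K+4)\sum_{t=0}^T\mathbb E^\nu e_{H_t}$.

*Proof.* (a) Let $q_{h,b}$ be the true bridge functions of the plan's policy. We prove by backward induction that
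$$L_h\le\sum_{b\in\mathcal B(\mathbf g_h)}\mu_{h,b}(q_{h,b}).\tag{S2}$$
If (S2) holds at the children of $h$, the $j$th term in braces in (5) is at most $\sum_bx_{h,j}(q_{hj,b})=x_{h,j}(q_{hj})$. Therefore
$$L_h\le\sum_b\mu_{h,b}(q_{h,b})+\sum_b\widetilde{\mathbb E}^{g_{h,b}}_{t,b}[\psi_b]-\Gamma_t(\mathbf g_h),$$
where
$$\psi_b=\mathbb I\{d_h(O_t)=b\}\{R_t+q_{h\phi_h(Y_t)}(W_{t+1})\}-q_{h,b}(W_t).$$
This inequality also holds at $t=T$, where the next bridge is zero.

Given $U_{t+1}$, the proxy $W_{t+1}$ is independent of everything earlier. By Assumption 2, both terms of $\psi_b$ therefore have image $v_{h,b}$ under $\mathsf T_{t,b}$. Hence $\mathbb E^g_{t,b}\psi_b=0$ for every $g$, by (1).

The function $\psi_b$ is a sum of at most $K+2$ members of $\Psi_{t,b}$. So (S1) bounds the second sum by $\Gamma_t(\mathbf g_h)$, which proves (S2). At the root, the right side of (S2) is the policy's value.

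(b) Put $\lambda_{hj}=\Pr^\nu(H_{t+1}=hj\mid H_t=h)$. Unreached subtrees receive the multiplier zero and do not matter. Let $\mu_h^*$ be the law of $W_t$ given $H_t=h$. By (1), (2) and (S1), any $\psi_b\in\Psi_{t,b}$ satisfy
$$\sum_b\Big|\widetilde{\mathbb E}^{g_{h,b}}_{t,b}\psi_b-\int\mathsf T_{t,b}\psi_b\,d\beta_h\Big|\le e_h .$$
Applying this to the three types of test function gives
$$\sum_b\|\mu_{h,b}-\mu_h^*\|_{\mathcal Q_t}\le e_h,\qquad |r_h-\mathbb E^\nu[R_t\mid H_t=h]|\le e_h,$$
$$\sum_j\|x_{h,j}-\lambda_{hj}\mu^*_{hj}\|_{\mathcal Q_{t+1}}\le e_h .$$
The last bound uses the symmetry of $\mathcal Q_{t+1}$ and the free choice of $q'_1,\dots,q'_k$.

The triangle inequality in (5), together with $\Gamma_t(\mathbf g_h)\le(K+2)e_h$, now yields
$$L_h\ge\mathbb E^\nu[R_t\mid H_t=h]-(2K+3)e_h+\sum_j\lambda_{hj}(L_{hj}-e_{hj}).$$
Iterating from the root proves the claim. ∎

### S2 Proof of Theorem 3.1

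Parts (i) and (ii) are Lemma S1 with $\gamma_{t,b}=0$, since there are finitely many nodes.

For (iii), let $\beta^1_{t,b}=\Pr(U_t\in\cdot,\,A_t=b)$. By positivity, this measure is equivalent to the logged law of $U_t$.

We first show by induction that the law of $U_t$ under any policy is absolutely continuous with respect to its logged law. The two agree at $t=1$. Let $E$ be a null set for the logged law of $U_{t+1}$. For each $b$, executing $b$ leads to $E$ with probability zero from $\beta^1_{t,b}$-almost every state. By the induction hypothesis, $E$ is then null under any policy.

Thus $\beta_h$ has a density in $L^1(\beta^1_{t,b})$. The measure $\beta^g_{t,b}$ has density $\mathbb E[g(Z_t)\mid U_t,A_t=b]$. A bounded $f$ that annihilates all of these densities satisfies $\mathbb E[f(U_t)\mid Z_t,A_t=b]=0$, and so vanishes. By the Hahn–Banach theorem, the densities are dense in $L^1(\beta^1_{t,b})$. Now apply (2). ∎

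### S3 Proofs of Theorem 5.1 and Its Corollaries

We use two published results.

- *Maurer and Pontil (2009, Theorem 6).* Consider a class of $[0,1]$-valued functions that has a sup-norm $1/n$-cover of size at most $\mathcal N$ on any $2n$ points. Let $n\ge16$ and $a=\log(10\mathcal N/\delta')$. With probability at least $1-\delta'$, every $f$ in the class satisfies
$$\mathbb Ef-\mathbb E_nf\le\sqrt{18\,\mathrm{Var}_n(f)\,a/n}+15a/(n-1),$$
where $\mathrm{Var}_n$ is the unbiased sample variance.
- *Anthony and Bartlett (1999, Theorem 12.2).* A $[0,1]$-valued class of VC-subgraph dimension at most $V$ has a sup-norm $\eta$-cover of size at most $\sum_{i\le V}\binom li\eta^{-i}$ on any $l$ points.

**Proof of Theorem 5.1.** Fix $t$ and $b$. Consider the $[-1,1]$-valued functions
$$\pm\bar g(Z_t)\mathbb I(A_t=b)\psi/\kappa\quad\text{and}\quad\pm\bar g(Z_t)^2\mathbb I(A_t=b),\qquad \bar g\in\mathcal G_t,\ \psi\in\Psi_{t,b}.$$
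On $2n$ points, Sauer's lemma leaves at most $(2n+1)^{(k+1)V}$ patterns for $(\mathbb I\{d=b\},\phi)$. Cover $\bar g$ and each of the at most $k$ bridge functions separately. This gives $\log\mathcal N\lesssim kV\log n$.

Rescale to $[0,1]$ and take a union bound over $(t,b)$. With probability at least $1-\delta/2$, all these functions satisfy
$$|\mathbb E_nf-\mathbb Ef|\lesssim\epsilon\sqrt{\mathbb E_nf^2}+\epsilon^2 .$$
By homogeneity, the first family gives (S1) with the penalty (6). The second gives $\|\bar g\|_{n,t,b}\lesssim\|\bar g\|_{t,b}+\epsilon$, and hence
$$\gamma_{t,b}(g)\lesssim\kappa\big(\epsilon\|g\|_{t,b}+\epsilon^2|g|\big).\tag{S3}$$
Hoeffding's inequality gives $|\bar R-\mathcal V(\pi^b)|\le\epsilon$ with probability at least $1-\delta/2$. We work on the intersection of the two events. It does not refer to any plan, so Lemma S1 applies to the plan selected from the data.

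If that plan is output, then $\mathcal V(\hat\nu)\ge\widehat L\ge\bar R+\epsilon\ge\mathcal V(\pi^b)$. Otherwise $\mathcal V(\hat\nu)=\mathcal V(\pi^b)\ge\widehat L-2\epsilon$. In both cases,
$$\mathcal V(\hat\nu)\ge\max\{\mathcal V(\pi^b),\,Q_0-3\epsilon\}.$$

Inequality (7) is trivial if $\epsilon>1$. Otherwise, bound $Q_0$ from below by Lemma S1(b) and (S3), and optimize each weight separately. The root contributes $e_\varnothing\lesssim\kappa\epsilon$. This gives (7). Inserting matching weights and using $C_\nu\ge1$ gives the last assertion. ∎

**Proof of Corollary 5.1.** Let $g$ be a matching weight and $w=\|g\|_{t,b}\ge1$. We show that the infimum in (7) is at most $4\kappa\epsilon w$.

If $\epsilon w>1$, use the zero weight, whose mismatch is at most $\kappa$. Otherwise set $g$ to zero wherever its absolute value exceeds $w/\epsilon$, and round toward zero to a multiple of $1/n$. The result $g'$ lies on the grid, because $w/\epsilon\le\epsilon^{-2}\le n$. It satisfies $\|g'\|_{t,b}\le w$, $|g'|\le w/\epsilon$ and
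$$\|\beta^{g'}_{t,b}-\beta_h\|_1\le\mathbb E\big[|g(Z_t)-g'(Z_t)|\,\mathbb I(A_t=b)\big]\le\epsilon w+1/n\le2\epsilon w .$$
This proves (8).

There are $n^{O(K|\mathcal Z|)}$ grid cohorts. In the tabular case $\|x\|_{\mathcal Q_t}=\kappa\|x\|_1$. To evaluate $J_t(x)$, scan the cohorts and maximize, for each, a concave piecewise linear function of $\lambda$ with at most $KN$ breakpoints.

For $j=\phi(o,x')$, the functional $x_j$ depends on $d$ only through $d(o)$. The reward $r$ is additive over $o$. So the maximization over $d$ can be done separately for each $o$. The resulting policy needs to store only its current cohort, and the tree is never expanded. This gives the stated running time. ∎

**The example of Section 2.2.** Take $Z_t=(O_{t-1},A_{t-1})$ for $t\ge2$, and let $Z_1$ be the extra reading. The $2\times2$ matrix with entries $\Pr(O_{t-1}=o,A_{t-1}=0,U_t=u,A_t=b)$ is a product of an emission matrix, a diagonal matrix, a transition matrix and another diagonal matrix. Their determinants have absolute values at least $1/2$, $16^{-2}$, $1/4$ and $4^{-2}$.

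The inverse is therefore bounded by a universal constant, and the same holds at $t=1$. Hence every policy is covered with $\bar C_\nu=O(1)$. Since $\kappa=2$ and $k,V\le4$, Corollary 5.1 applies.

**Proof of Corollary 5.2.** Let $q_b$ be the bridge function for action $b$. The optimal super policy maximizes $(\Pi_aq_b)(s,z)$ over $b$. It therefore belongs to $\Omega_{\mathcal F}$, with $k=K$ and node $b$ executing action $b$. Each set $\{\phi=b\}$ is a fixed Boolean combination of the sets $\{A=a\}$ and at most $K^2$ linear threshold sets. So $V\lesssim V_0$, with a constant depending on $K$.

Suppose node $b$ has probability $\lambda_b>0$. Put $\omega=\Pr(\phi=b\mid S,U)/\Pr(A=b\mid S,U)$, so that $\mathbb E[\mathbb I(A=b)\omega^2]\le p_{\max}\lambda_b$. For $q\in\mathcal L$,
$$\Big|\int\mathsf T_{1,b}q\,d\beta_b\Big|=\frac{|\mathbb E[\mathbb I(A=b)\,\omega\,q(S,W)]|}{\lambda_b}\le\tau\sqrt{p_{\max}/\lambda_b}\;\|\Pi_bq\|_{1,b}.$$
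By the Riesz theorem, some $g\in\Pi_b\mathcal L$ satisfies $\mathbb E^g_{1,b}q=\int\mathsf T_{1,b}q\,d\beta_b$ for all $q\in\mathcal L$, with $\|g\|_{1,b}\le\tau\sqrt{p_{\max}/\lambda_b}$.

Since $\mathsf T_{1,b}R_1=\mathsf T_{1,b}q_b$ and $\mathcal Q_2=\{0\}$, this weight has zero mismatch. It also has $|g|\le\Lambda\|g\|_{1,b}$. Insert it in (7) and use $\sum_b\sqrt{\lambda_b}\le\sqrt K$. ∎

### S4 Proof of Theorem 5.2

*Step 1: the confidence set.* Any probability vector $p$ on at most $N^3$ points has a grid approximation $p^\circ\ge(1-N^3/n')p$. To construct it, round $(n'-N^3)p$ up, divide by $n'$, and assign the leftover mass arbitrarily.

Each window thus has a grid law $P^\circ\ge(1-1/(2n))P_{s,t}$. It follows that the likelihood ratio of $\widehat P_{s,t}$ to $P_{s,t}$ is at least $1/2$.

Apply Markov's inequality to the square root of the likelihood ratio. A fixed law $P''$ has ratio at least $1/2$ with probability at most $\sqrt2\exp\{-n\,\mathrm{Hel}^2(P'',P_{s,t})/2\}$. There are at most $(n'+1)^{4N^7(t-s)}$ grid laws. A union bound over laws and windows shows that the true model lies in $\mathfrak M$ with probability at least $1-\delta$.

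On that event, every $\mathcal M'\in\mathfrak M$ satisfies
$$\mathrm{Hel}(P'_{s,t},P_{s,t})\le2\bar\epsilon\sqrt{t-s}.\tag{S4}$$
The objective of Algorithm 2 is zero at $\pi^b$, so $\mathcal V(\tilde\nu)\ge\mathcal V(\pi^b)$. Comparing the objective at $\tilde\nu$ and at $\nu$ gives
$$\mathcal V(\nu)-\mathcal V(\tilde\nu)\le\sup_{\mathcal M'\in\mathfrak M}\big\{|\mathcal V(\nu)-\mathcal V_{\mathcal M'}(\nu)|+|\mathcal V(\pi^b)-\mathcal V_{\mathcal M'}(\pi^b)|\big\}.$$
The second term is at most $2\bar\epsilon\sqrt{T+1}$, by (S4) for the full window. It remains to bound the first.

*Step 2: cutting the episode.* Fix $\mathcal M'$, and let $q'_{h,b}$ be the bridge functions of $\nu$ in $\mathcal M'$. Put $\ell=\lceil T/(m_\nu+1)\rceil$. Call $t$ a *cut* if it is a multiple of $\ell$, if $d_{H_t}\not\equiv A_t$, or if $t=T+1$. Whether $t$ is a cut is determined by $H_t$, before $W_t$ is drawn. The expected number of cuts in $\{0,\dots,T\}$ is at most $2(m_\nu+1)$.

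Let $h$ be a reached node at a cut $s\le T$. Extend it by $Y_s,Y_{s+1},\dots$ to define the later nodes and the next cut $\sigma\le s+\ell$. For $b\in d_h(\mathcal O)$, put
$$\psi_{h,b}=\mathbb I\{d_h(O_s)=b\}\Big\{\sum_{t=s}^{\sigma-1}R_t+q'_{H_\sigma}(W_\sigma)\Big\}-q'_{h,b}(W_s).$$
This is a function of a window of length at most $\ell$, and $|\psi_{h,b}|\le3K\kappa$.

On $\{A_s=b=d_h(O_s)\}$, the logged process executes the same actions as $\nu$ until the next cut. Assumptions 1 and 2 for $\mathcal M'$ therefore give
$$\mathbb E_{\mathcal M'}[g(Z_s)\mathbb I(A_s=b)\psi_{h,b}]=0\quad\text{for every }g.\tag{S5}$$
In the true model, the matching weights give
$$\sum_b\mathbb E[g_{h,b}(Z_s)\mathbb I(A_s=b)\psi_{h,b}]=\mathbb E^\nu\Big[\sum_{t=s}^{\sigma-1}R_t+q'_{H_\sigma}(W_\sigma)-q'_h(W_s)\,\Big|\,H_s=h\Big].\tag{S6}$$
Sum the right side over cut nodes, weighted by their probabilities under $\nu$. The sum telescopes to $\mathcal V(\nu)-\mathcal V_{\mathcal M'}(\nu)$.

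*Step 3: one segment.* Factoring $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$ and applying Cauchy–Schwarz gives
$$|\mathbb E_Pf-\mathbb E_{P'}f|\le2\|f\|_{L^2(P)}\mathrm{Hel}(P,P')+\|f\|_\infty\mathrm{Hel}^2(P,P').$$
Put $a=2\bar\epsilon\sqrt\ell$ and $w=\|g_{h,b}\|_{s,b}$. Set $g_{h,b}$ to zero where its absolute value exceeds $w/a$. This changes the $b$th term on the left of (S6) by at most $3K\kappa wa$. By (S4), (S5) and the last display, the truncated term has absolute value at most $9K\kappa wa$.

Thus (S6) is at most $12K\kappa a\sqrt{\bar C_\nu}$ in absolute value. Summing over cuts gives
$$|\mathcal V(\nu)-\mathcal V_{\mathcal M'}(\nu)|\le48K\kappa\,\bar\epsilon\,(m_\nu+1)\sqrt{\ell\,\bar C_\nu}.$$
Since $m_\nu\le T$, we have $\ell\le3T/(m_\nu+1)$, and the theorem follows. ∎

### S5 Proof of Theorem 5.3

*The models.* Put
$$p=\frac{22}C,\qquad \alpha=\frac m{2T},\qquad \rho=\frac1{4T},\qquad \eta=\min\Big\{\rho,\ \frac\kappa8\sqrt{\frac D{np\alpha}}\Big\}.$$
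Then $p,\alpha\le1/2$ and $\rho\le1/8$. The family is indexed by signs $\theta_{t,i}\in\{\pm1\}$, for $2\le t\le T$ and $i\in[D]$.

The hidden states are $0$, $1$ and an absorbing failure state $\dagger$. The only reward is $R_T=1$, paid if no failure has occurred by the end of period $T$. The observation $O_t$ is constant, and $X_t=(A_t,I_t)$ with a signal $I_t\in\{0,\dots,D\}$.

In states $0$ and $1$, the proxy $W_t$ equals $U_t$ with probability $(1+1/\kappa)/2$ and equals $1-U_t$ otherwise. In state $\dagger$, we have $W_t=Z_t=\dagger$ and $I_t=0$, and $A_t$ is a fair coin.

In period 1, $U_1=Z_1=I_1=0$ and $\Pr(A_1=1)=p$. Action $0$ causes failure and action $1$ does not.

In each later period before failure, the variables are drawn afresh:

- With probability $1-\alpha$, we have $I_t=0$. Then $A_t$ is a fair coin, $U_t\sim\mathrm{Bernoulli}(\rho)$ independently, and $Z_t=U_t$.
- With probability $\alpha/D$ for each $i\in[D]$, we have $I_t=i$. Then $A_t=0$, $U_t\sim\mathrm{Bernoulli}(\rho+\eta\theta_{t,i})$, and $Z_t=*$.

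In these periods, action $1$ causes failure exactly when $U_t=1$. Action $0$ causes failure with probability $\rho$ in either state.

*Proof of (a).* Assumption 1 holds because $Z_t$ is a function of $(U_t,X_t)$. Any function $v$ of the state with values in $[0,1]$ has the bridge
$$q(\dagger)=v(\dagger),\qquad q(w)=\frac{v(0)+v(1)}2+\kappa(2w-1)\frac{v(1)-v(0)}2,$$
which is bounded by $\kappa$. This gives Assumption 2.

For $t\ge2$, the failure probability of a period is at most $2\rho$ under any policy. So, given survival of period 1, any later period is survived with probability at least $1/2$. In the logged process, $\Pr(Z_t=z,A_t=b)$ is therefore at least $p/16$, $p\rho/8$ and $1/4$ for $z=0$, $1$ and $\dagger$, respectively.

The weight $g(z)=\beta_h(z)/\Pr(Z_t=z,A_t=b)$, with $g(*)=0$, matches $\beta_h$. Since $\beta_h(1)\le2\rho$,
$$\|g\|_{t,b}^2\le16/p+32\rho/p+4\le22/p=C .$$
In period 1, a constant weight matches and has squared norm at most $1/p$. Each node uses a single action, so $\bar C_\nu\le C$.

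*Proof of (b).* Because the variables are redrawn, it is optimal to minimize the failure probability in each period. When $I_t=0$ and $t\ge2$, the two actions tie.

One optimal policy therefore executes $1$ in period 1, and later overrides only when $I_t=i\ge1$ and $\theta_{t,i}=-1$. It has $m_{\nu^*}\le1+\alpha T\le m$. Its action is a binary function of $X_t$, which takes $D+2$ values. Letting $\phi$ name the next action gives $k=2$ and $V\le D+3$.

*Proof of (c).* Executing $0$ in period 1 earns nothing, so we may assume that $\check\nu$ executes $1$ there. For $t\ge2$, let $a_t$ be its probability of reaching period $t$ without failure. Let $v_t$ be the optimal probability of surviving from that point, with $v_{T+1}=1$. Both are at least $1/2$.

Let $\mathrm{err}_{t,i}$ be the probability that $\check\nu$ takes the worse action given $I_t=i$. That action raises the failure probability by $\eta$. Hence
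$$\mathcal V(\nu^*)-\mathcal V(\check\nu)=\sum_{t=2}^T(a_tv_t-a_{t+1}v_{t+1})=\sum_{t=2}^Ta_tv_{t+1}\frac{\alpha\eta}D\sum_i\mathrm{err}_{t,i}\ge\frac{\alpha\eta}{4D}\sum_{t,i}\mathrm{err}_{t,i}.\tag{S7}$$

We apply Assouad's method. Take two models that differ only in $\theta_{t,i}$. On $\{I_t=i\}$ the logged action is $0$, so later data do not depend on $U_t$. The two logged laws thus differ only in the conditional law of $W_t$ on this event, which has probability at most $p\alpha/D$.

The two Bernoulli parameters lie in $[1/4,3/4]$ and differ by $2\eta/\kappa$. Their Kullback–Leibler divergence is at most $32\eta^2/\kappa^2$. The divergence between the two laws of the sample is therefore at most
$$\frac{32\,np\alpha\eta^2}{\kappa^2D}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For a fixed policy, the probability of executing $1$ given $I_t=i$ does not depend on $\theta_{t,i}$. It is thus the same function of the sample in both models, while the better action differs. The two expectations of $\mathrm{err}_{t,i}$ consequently sum to at least $1/2$.

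Averaging (S7) over $\theta$ gives expected regret at least
$$\frac{(T-1)\alpha\eta}{16}\ge\frac{m\eta}{64}=\frac1{64}\min\Big\{\frac m{4T},\ \frac\kappa8\sqrt{\frac{mTCD}{11n}}\Big\}.$$
This is at least the stated bound. ∎
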